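# Elastic Caching Without Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In elastic caching, an online algorithm serves requests to $n$ pages with arbitrary sizes and eviction weights. At every step it also pays a maintenance cost that is a monotone function of the size of its cache. Gupta, Krishnaswamy, Kumar and Panigrahi gave a randomized algorithm that is $O(\log n)$-competitive against an oblivious adversary. Their proof runs a primal-dual method on a configuration LP, and then uses the rounding theorem for generalized caching as a black box.

We give a short proof of the same theorem that uses no linear program and no outside result. Our algorithm simulates $n$ deterministic caches and follows one chosen at random. After each request it starts a clock, and it gradually evicts pages until the clock reading covers the maintenance cost of the largest simulated cache. The analysis, rounding included, consists of four elementary lemmas.

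## 1 Introduction

Caching is usually studied for a cache of fixed capacity, where the only decision is which pages to evict. With room for $k$ identical pages, the best competitive ratio is $k$ for deterministic algorithms [17] and $\Theta(\log k)$ for randomized ones [9]. When memory is rented, the capacity becomes a second decision: a larger cache saves evictions but costs more to keep. Gupta, Krishnaswamy, Kumar and Panigrahi [10] introduced *elastic caching* to model this trade-off.

Their model has $n$ pages, where page $i$ has size $s_i$ and weight $w_i$. We write $s(A)=\sum_{i\in A}s_i$. The cache starts as a given set $A_0$, possibly empty. At step $t$ a page $i_t$ is requested, and the algorithm chooses a cache $A_t$ containing $i_t$. It pays two costs:

- *Eviction cost:* the total weight of $A_{t-1}\setminus A_t$.
- *Maintenance cost:* $c(s(A_t))$, where $c:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}\cup\{\infty\}$ is a given non-decreasing function.

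The objective is the sum of both costs over all steps. If $c$ jumps from $0$ to $\infty$ at a fixed capacity, the problem is known as *generalized caching*.

### 1.1 Our Results

We give a new proof of the main theorem of [10]. Throughout, the adversary is oblivious and $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 1.1 (Main Theorem).** *Elastic caching with arbitrary sizes, arbitrary weights, and any non-decreasing maintenance cost of the cache size has an $O(\log n)$-competitive randomized algorithm. More precisely, if some solution starting from $A_0$ has maintenance cost $M^*$ and eviction cost $D^*$, then the algorithm has expected cost $O(M^*+H_nD^*)$.*

A few more lines give a refinement that contains the $O(\log k)$ bound of Adamaszek, Czumaj, Englert and Räcke [1] for generalized caching.

**Theorem 1.2 (Bounded Caches).** *In the same setting, suppose that $A_0$ and all sets of finite maintenance cost have at most $k$ pages, where $k\ge1$. Then there is a randomized online algorithm with expected cost $O(M^*+H_kD^*)$.*

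### 1.2 Our Techniques

The only earlier proof of Theorem 1.1 that we know is the original one. It maintains a dual solution with one constraint for every set of pages, and reads a tentative cache size from the tight constraints. It then raises variables along a minimal violated knapsack cover inequality for that size, which may change the size again. To round the outcome, it imports a structural lemma and an online rounding theorem from [1].

We let the integral caches drive the process. Look at the largest simulated cache, and run a clock $\tau$ while its maintenance cost exceeds $\tau$. At any such moment there are two possibilities. If the optimum pays more than $\tau$ for maintenance in this step, then that payment covers the clock. Otherwise the optimum has a smaller cache than the one we are looking at, so evicting moves us towards the optimum. This dichotomy replaces the dual solution, the tentative size and the search for a violated inequality.

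For the rounding, we record evictions by tokens and keep certain groups of tokens evenly spread over the simulated caches. One rule for moving a token, analyzed with one potential function, handles all the groups.

Several ingredients are borrowed:

- Multiplicative growth of the evicted fraction, and rebalancing from heavy weight classes down to light ones, come from Bansal, Buchbinder and Naor [2, 3].
- Our truncated sizes are the coefficients of knapsack cover inequalities [5], as used in [3, 10].
- Our two colors of tokens are discrete versions of the two conditions that Adamaszek et al. [1] maintain by rebalancing: evict a fair share of each size class, and evict one page from the unit of fractional mass with the largest sizes. Lemmas 2.1 and 2.4 are a streamlined form of their rounding.
- The clock is a break-even rule of the ski-rental kind [11]. It plays the role that the dual increase within a step plays in [10].

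### 1.3 Related Work

For a fixed capacity $k$, Bansal et al. obtained randomized ratios of $O(\log k)$ with weights [2] and $O(\log^2k)$ with weights and sizes [3]. The latter was improved to $O(\log k)$ in [1]. Linear rental costs are studied in [13, 15, 16]. Doron-Arad and Naor [8] consider a capacity constraint given by a monotone set function, and also use the largest cardinality of a feasible cache as a parameter.

There are earlier analyses that avoid duality. Koufogiannakis and Young [14] give one for deterministic caching with upgradable hardware. Fractional weighted paging has a potential-function analysis [4] and a recent minimax analysis [12], both of which leave rounding as a separate step. Replacing a distribution by a few equally likely deterministic algorithms has been done for metrical task systems [7] and for $k$-server [6].

### 1.4 Preliminaries and Notation

Fix the request sequence and a solution $A_0^*=A_0,A_1^*,A_2^*,\dots$ with finite costs $M^*$ and $D^*$. A *phase* of page $i$ starts at a request for $i$, or at time $0$ if $i\in A_0$. It lasts until just before the next request for $i$, or until the input ends.

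Our algorithm may load pages that were not requested. If this is disallowed, it can use the cache $A'_t=(A'_{t-1}\cup\{i_t\})\cap A_t$, with $A'_0=A_0$. This costs no more, because $A'_t\subseteq A_t$ and $A'_{t-1}\setminus A'_t\subseteq A_{t-1}\setminus A_t$.

We take sizes and weights to be positive. Zero values are handled at the end of Section 2. We do not optimize constants.

### 1.5 Roadmap

Section 2 proves Theorem 1.1. It describes the state of the algorithm, then the response to a request, and finally the rounding. Section 3 proves Theorem 1.2.

## 2 An $O(\log n)$-competitive Algorithm

The algorithm deterministically simulates $N$ caches, called *copies*. At the start it picks one copy uniformly at random, and at the end of every step it adopts the contents of that copy. In this section $N=n$, although only Lemma 2.3 depends on this choice.

### 2.1 Counters and Tokens

Each page $i$ has a *counter* $x_i\in[0,N]$, and we put $m_i=\lfloor x_i\rfloor$. The page is *live* if $x_i<N$ and *expired* otherwise. Let $L$ be the set of live pages. Initially $x_i=0$ for $i\in A_0$, and all other pages are expired.

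A live page $i$ has $m_i$ *blue tokens* and $m_i$ *red tokens*, and an expired page has none. Each token sits at one of the copies, where it records an eviction: **a copy contains exactly those live pages that have no token at it.**

Page $i$ has *class* $\lceil\log_2s_i\rceil$ and *level* $\lceil\log_4w_i\rceil$. A token inherits the size, weight, class and level of its page. We rank the red tokens by decreasing size, breaking ties by order of creation. For every integer $\ell$, the *groups of level $\ell$* are the following disjoint sets:

- $\mathrm{Blue}(j,\ell)$, for each integer $j$, consists of the blue tokens of class $j$ and level at least $\ell$.
- $\mathrm{Red}(\ell)$ consists of the first $N$ among the red tokens of level at least $\ell$, or all of them if there are fewer.

A set of tokens is *balanced* if the numbers of its tokens at any two copies differ by at most one. Section 2.3 shows how to maintain two invariants as tokens are created and deleted:

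- **(I1)** The blue tokens of each page sit at distinct copies.
- **(I2)** Every group is balanced.

Under these invariants, the pages missing from any one copy control the tokens at all copies.

**Lemma 2.1.** *Let $A$ be the contents of any copy and let $r=s(L\setminus A)$. Put $\rho_i=\min(1,s_i/r)$, read as $1$ if $r=0$. Then*
$$\sum_{i\in L}\rho_im_i\le 7N .$$

*Proof.* Let $\ell$ be the lowest level of any page.

The pages of size greater than $r$ have fewer than $N$ red tokens in total. Otherwise $\mathrm{Red}(\ell)$ would consist of $N$ tokens of size greater than $r$. By (I2) one of them would sit at our copy, giving $s(L\setminus A)>r$. So these pages contribute at most $N$ to the sum, and if $r=0$ we are done.

Now let $e_j$ be the number of blue tokens of class $j$ at our copy. By (I1), the blue tokens there belong to distinct pages of $L\setminus A$, so $\sum_j2^je_j\le2r$. By (I2) for $\mathrm{Blue}(j,\ell)$, class $j$ has at most $N(e_j+1)$ blue tokens in total. A page of size at most $r$ has a class $j$ with $2^j<2r$. Hence
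$$\sum_{i\in L:\ s_i\le r}s_im_i\ \le\ N\sum_{j:\ 2^j<2r}2^j(e_j+1)\ \le\ N(2r+4r).$$
Dividing by $r$, we see that these pages contribute at most $6N$. ∎

### 2.2 The Online Algorithm

**The Intuition.** The clock measures what we are prepared to spend in the current step. While some copy costs more than that to maintain, we raise the counters, and this creates tokens. The rates are low enough, by Lemma 2.1, that the weight of new tokens per copy is $O(1)$ per unit of clock time. They are also high enough that the pages evicted by the optimum expire quickly.

**The Formal Algorithm.** A *tick* of page $i$ is the event that $x_i$ rises to the next integer.

> **Algorithm 2.1** (step $t$, request $i_t$)
>
> 1. Delete the tokens of $i_t$. Set $x_{i_t}\leftarrow0$ and $\tau\leftarrow0$.
> 2. Let $A$ always denote the current contents of a copy of largest total size, breaking ties by index. Define $r$ and $\rho_i$ from $A$ as in Lemma 2.1.
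> 3. **While** $c(s(A))>\tau$:
>    - Raise $\tau$ at rate $1$. For every live page $i\ne i_t$, raise $x_i$ at rate $\rho_i(m_i+1)/w_i$.
>    - At a tick of $i$ with $x_i<N$, create one blue and one red token for $i$.
>    - At a tick of $i$ with $x_i=N$, the page expires. Delete its tokens.

Simultaneous ticks are handled one at a time. After each creation or deletion of a token, the invariants are restored with the clock paused. A step has at most $nN$ ticks, and all rates are constant between ticks, so the process is well defined. The page $i_t$ stays live and has no tokens, so every copy contains it.

Let $\tau_t$ be the final clock reading in step $t$, and let $T=\sum_t\tau_t$. We first compare $T$ with the cost of the fixed solution.

**Lemma 2.2.** *Every step terminates, and $T\le M^*+H_ND^*$.*

*Proof.* Say that page $i$ absorbs *charge* at rate $\rho_i$ while its counter is being raised. Raising $x_i$ from an integer $m$ to $m+1$ takes charge $w_i/(m+1)$. So page $i$ absorbs at most $H_Nw_i$ in each of its phases, and it absorbs nothing outside them.

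Consider a moment of step $t$ at which the loop is running and $\tau\ge c(s(A_t^*))$. Then $c(s(A))>c(s(A_t^*))$, so $s(A)>s(A_t^*)$ by monotonicity. Since $A\subseteq L$,
$$s(L\setminus A_t^*)\ \ge\ s(L)-s(A_t^*)\ >\ s(L)-s(A)\ =\ r .$$
It follows that $\sum_{i\in L\setminus A_t^*}\rho_i\ge1$, because either some term equals $1$ or every term equals $s_i/r$. None of these pages is $i_t$, so all of them are absorbing charge.

Thus the clock exceeds $c(s(A_t^*))$ by at most the charge absorbed in step $t$ by pages outside $A_t^*$. This charge is bounded, so the step terminates.

Summing over $t$, we find that $T-M^*$ is at most the total charge that pages absorb while they are outside the fixed solution's cache. A page is in that cache at the start of each of its phases. So it absorbs such charge only in phases during which the fixed solution evicts it. Each such phase of page $i$ contributes at most $H_Nw_i$ to the charge and at least $w_i$ to $D^*$. ∎

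Next, let $W$ be the total weight of all ticks, where a tick of page $i$ has weight $w_i$.

**Lemma 2.3.** *If $N\ge n$, then $W\le8NT$.*

*Proof.* Each tick of $i$ completes a unit increase of $x_i$. So $W$ is at most the total increase of $\sum_iw_ix_i$ while the clock runs. By Lemma 2.1, the rate of this increase is
$$\sum_{i\in L\setminus\{i_t\}}\rho_i(m_i+1)\ \le\ 7N+\sum_{i\in L\setminus\{i_t\}}\rho_i. \tag{2.1}$$
The last sum is at most $n\le N$. ∎

### 2.3 Online Rounding

It remains to maintain the invariants. We place a new blue token at any copy that has no blue token of the same page. Such a copy exists because a page never has $N$ blue tokens. We place a new red token at any copy. After each creation or deletion, we restore balance by *moves*. A move transfers one token to another copy, and its weight is the weight of that token.

**Lemma 2.4.** *Invariants (I1) and (I2) can be maintained online so that the total weight of the moves is at most $64$ times the total weight of the tokens created.*

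*Proof.* **The move.** While some group is unbalanced, take an unbalanced group $G$ whose level $\ell$ is as high as possible. Let $G'$ be the set of tokens in $G$ of level greater than $\ell$. We claim that $G'$ is balanced.

- If $G=\mathrm{Blue}(j,\ell)$, then $G'=\mathrm{Blue}(j,\ell+1)$, which is balanced.
- If $G=\mathrm{Red}(\ell)$, then $G'\subseteq\mathrm{Red}(\ell+1)$, since disregarding the tokens of level $\ell$ can only improve a token's rank. The group $\mathrm{Red}(\ell+1)$ is balanced and has at most $N$ tokens, so it has at most one at each copy. The same is then true of $G'$.

Let $a$ be a copy with the most tokens of $G$, and $b$ a copy with the fewest. Their counts differ by at least two in $G$ and by at most one in $G'$. So some page of level exactly $\ell$ has more tokens of $G$ at $a$ than at $b$. Move one of these tokens from $a$ to $b$.

If $G$ is blue, it contains all blue tokens of this page. By (I1), the page had one at $a$ and none at $b$, so (I1) is preserved.

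**The potential.** For any group $F$ with $f_1,\dots,f_N$ tokens at the $N$ copies, define its *imbalance* by
$$u(F)=\min_{h\in\mathbb Z}\ \sum_{q=1}^N\operatorname{dist}\bigl(f_q,\{h,h+1\}\bigr).$$
Changing one count by one changes $u(F)$ by at most one. Let
$$\Psi=\sum_{\lambda\in\mathbb Z}4^{\lambda}\sum_{F\text{ of level }\lambda}u(F).$$
This sum is finite, since $u(F)\le|F|$ and all groups of sufficiently high level are empty. It is non-negative and initially zero.

**A move lowers $\Psi$.** Let $g_1,\dots,g_N$ be the counts of $G$ before the move. The minimum defining $u(G)$ is attained at some $h$ with $g_b\le h$ and $h+1\le g_a$, since shifting $h$ into this range increases no term. For this $h$, neither lowering $g_a$ by one nor raising $g_b$ by one increases the corresponding term. As $g_a-g_b\ge2$, one of the two inequalities is strict, and its term drops by one. Thus $u(G)$ drops by at least one.

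A move does not change which tokens belong to which groups. The moved token lies in no other group of level at least $\ell$. It lies in at most one group of each lower level, where it changes two counts by one. Hence $\Psi$ drops by at least
$$4^\ell-2\sum_{\lambda<\ell}4^\lambda=\tfrac13\,4^\ell,$$
which is at least a third of the weight of the move. In particular, balance is restored after finitely many moves.

**Creations and deletions raise $\Psi$ little.** Creating or deleting a token of weight $w$ and level $\ell$ affects at most one group of each level $\lambda\le\ell$, and none of higher level. An affected group gains at most one token and loses at most one. Since $4^\ell<4w$, the potential rises by at most
$$2\sum_{\lambda\le\ell}4^\lambda=\tfrac83\,4^\ell\le\tfrac{32}3\,w .$$
Each token is created once and deleted at most once. So the moves weigh at most $3\cdot2\cdot\frac{32}3=64$ times as much as the tokens created. ∎

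*Proof of Theorem 1.1.* When step $t$ ends, every copy has maintenance cost at most $\tau_t$. So the algorithm pays at most $T$ for maintenance.

A copy evicts a page only when a token of that page is created there or moved there, or when the page expires. Apart from moves, a tick that creates tokens causes at most two evictions of its page. A tick at which a page expires causes at most one, because by (I1) the page was already missing from $N-1$ copies. The created tokens weigh at most $2W$, so the moves weigh at most $128W$ by Lemma 2.4.

The $N$ copies together therefore pay at most $130W$ for evictions, and the expected cost of the algorithm is at most
$$T+130\,W/N. \tag{2.2}$$
With $N=n$, Lemmas 2.3 and 2.2 show that this is $O(T)=O(M^*+H_nD^*)$. ∎

**Zero sizes and weights.** For a page of size $0$, set $\rho_i=0$. Declare a page of weight $0$ expired, at no cost, at the start of every step in which it is not requested. Neither kind of page ever ticks or has a token, so neither needs a class or a level. The proofs above apply unchanged.

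## 3 Elastic Caching with a Bounded Number of Cached Pages

The number of pages entered the cost bound only through the last sum in (2.1). Under the hypothesis of Theorem 1.2, that sum has a better bound.

*Proof of Theorem 1.2.* Run the algorithm with $N=k$, and consider a moment of step $t$ at which the clock is running. At the end of step $t-1$, each copy either equalled $A_0$ or had finite maintenance cost, so it held at most $k$ pages.

A page $i\in L\setminus\{i_t\}$ was live at that time, and its counter has not decreased since. It therefore had at most $2m_i$ tokens, and belonged to at least $N-2m_i$ copies. As $0\le\rho_i\le1$, we get
$$\sum_{i\in L\setminus\{i_t\}}\rho_i\,(N-2m_i)\ \le\ Nk .$$
Together with Lemma 2.1, this gives $\sum_{i\in L\setminus\{i_t\}}\rho_i\le k+14\le15N$. Now (2.1) yields $W\le22NT$. By (2.2) and Lemma 2.2, the expected cost is $O(M^*+H_kD^*)$. ∎
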